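\documentclass[twocolumn,aps,pre,amsmath,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Magnetization as a conditioned overlap\\
in an Ising spin glass with correlated disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nishimori found an Ising spin glass with correlated bonds whose magnetization is distributed like the two-temperature overlap of the Edwards-Anderson model with symmetric disorder. We give a proof of this identity that requires no calculation. The correlated model is the two-replica Edwards-Anderson model conditioned on one replica being all up, and a change of signs at a single site shows that this condition has no effect on the overlap distribution. No gauge variables are introduced, and neither a normalization constant nor a distribution of transformed bonds is evaluated. The proof holds in zero field on every finite lattice, at all finite inverse temperatures, for $\pm J$ or Gaussian bonds of any range. The same two steps apply to fixed all-up boundaries and to gauge-invariant functions of any number of replicas.
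\end{abstract}
\maketitle

\section{Introduction}
\label{sec:introduction}

Few statements about spin glasses are known to hold exactly on every lattice. Many of them rest on the gauge symmetry \cite{Toulouse1977,Nishimori1981} of the Edwards-Anderson model \cite{Edwards1975}. An example is the equality of the distributions of the magnetization and the replica overlap on the Nishimori line (NL), which has served as an argument against replica symmetry breaking on that line \cite{Nishimori2001b}.

Nishimori \cite{Nishimori2024} discovered a relation of this kind between two different models. He defined a correlated distribution of bonds with a parameter $\beta_p$, and proved that the magnetization at inverse temperature $\beta$ is distributed like the overlap of two replicas, at $\beta$ and $\beta_p$, of the Edwards-Anderson model with symmetric disorder. Replica symmetry breaking and temperature chaos, if present in the latter model, thereby become properties of a magnetization. The identity has since been extended to random fields \cite{Nishimori2025}, to a larger family of bond distributions \cite{NOO2025}, and to Potts spins \cite{Potts2027}.

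Two derivations are known to us. The original one \cite{Nishimori2024} introduces a gauge variable at each of the $N$ sites, rewrites the weight, and sums over the $2^N$ gauges, after which the gauge variables are recognized as a second replica. The other is due to Oshima, Arai, and Hukushima \cite{OAH2026} and is developed in Ref.~\cite{Nishimori2026}. There the Edwards-Anderson bonds are gauge transformed by an equilibrium spin configuration, the distribution of the new bonds is computed by summing over that configuration, and the spins are then transformed to match. Both arguments pass from one model to the other by a change of variables.

In this paper we show that no such passage is needed, because the correlated model is a conditional distribution of the two-replica Edwards-Anderson model. The identity then says only that the overlap is independent of one of the replicas, which can be checked one site at a time. We obtain it in the full generality of Ref.~\cite{Nishimori2024}: in zero field, on any finite lattice, for any finite $\beta$ and $\beta_p$, and with $\pm J$ or Gaussian bonds.

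The ingredients have precedents. The closest is Sec.~II\,C of Ref.~\cite{Nishimori2026}, which observes that the correlated weight is proportional to the Boltzmann probability of the all-up state. That observation is used there to discuss the limit $\beta_p\to\infty$ and to interpret the model, while the identity itself is derived by the sum over gauges. Reading Nishimori identities through conditional probabilities is standard in Bayesian inference \cite{Iba1999,Zdeborova2016}, and the distribution of Gaussian disorder given a replica is used in Ref.~\cite{Local2027}. Our second step is an elementary case of a classical link between invariance and independence in statistics \cite{Eaton1983}, and is analogous to choosing the unitary gauge in lattice gauge theory \cite{Fradkin1979}. Our contribution is the short proof that results from combining these ideas. It relies on no result from the works cited.

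Section~\ref{sec:main} defines the problem, proves the identity, and draws its consequences. Section~\ref{sec:summary} compares the proof with the earlier ones.

\section{Model and its analysis}
\label{sec:main}

\subsection{Problem definition}

Consider $N<\infty$ spins $S_i=\pm1$ and any set of bonds $\langle ij\rangle$ between distinct sites. For given bond variables $\tau=\{\tau_{ij}\}$, the Boltzmann distribution is
\begin{align}
 G_\beta(S|\tau)=\frac{e^{\beta\sum_{\langle ij\rangle}\tau_{ij}S_iS_j}}{Z_\tau(\beta)},
 \label{eq:G}
\end{align}
where $Z_\tau(\beta)$ is the sum of the numerator over $S$. All inverse temperatures are finite.

In the symmetric Edwards-Anderson model, the $\tau_{ij}$ are independent, and are either $\pm1$ with equal probabilities or Gaussian with mean zero. We write $P_0(\tau)$ for their joint probability or density. The Gaussian variance is arbitrary and may depend on $N$, so the infinite-range model \cite{Sherrington1975} is included.

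The correlated model of Ref.~\cite{Nishimori2024} has the bond distribution
\begin{align}
 P(\tau)\propto P_0(\tau)\,
 \frac{e^{\beta_p\sum_{\langle ij\rangle}\tau_{ij}}}{Z_\tau(\beta_p)}.
 \label{eq:P}
\end{align}
The fraction lies in $(0,1]$, so this weight can be normalized. We shall not need the value of the constant. The NL is the line $\beta=\beta_p$.

Averages over $G_\beta$ and $P$ are written $\langle\cdots\rangle_\beta$ and $[\cdots]_{\beta_p}$. In particular, $[\cdots]_0$ is the average over $P_0$.

\subsection{Distribution functions}

\subsubsection{The main identity}

Let $P_1(x|\beta,\beta_p)$ be the probability that the magnetization $m=N^{-1}\sum_iS_i$ equals $x$, when $(\tau,S)$ has the weight
\begin{align}
 P(\tau)\,G_\beta(S|\tau).
 \label{eq:one}
\end{align}
Let $P_2(x|\beta,\beta_p)$ be the probability that the overlap $q=N^{-1}\sum_iS_i\sigma_i$ equals $x$, when $(\tau,S,\sigma)$ has the weight of two Edwards-Anderson replicas,
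\begin{align}
 P_0(\tau)\,G_{\beta_p}(\sigma|\tau)\,G_\beta(S|\tau).
 \label{eq:two}
\end{align}
Both $m$ and $q$ take finitely many values, and these probabilities are the coefficients of the delta functions in the notation of Ref.~\cite{Nishimori2024}. The main identity of that paper, its Eq.~(13), states that for all $x$, $\beta$, and $\beta_p$,
\begin{align}
 P_1(x|\beta,\beta_p)=P_2(x|\beta,\beta_p).
 \label{eq:main}
\end{align}

\subsubsection{Proof}
\label{subsub:proof}

Write $\Pr$ for probability under the weight (\ref{eq:two}). Every value of $\sigma$ has positive probability, including the all-up state $\mathbf 1$.

(i) Put $\sigma=\mathbf 1$. Then $q$ is $m$, and by Eq.~(\ref{eq:P}) the weight (\ref{eq:two}) is proportional to the weight (\ref{eq:one}). Thus
\begin{align}
 P_1(x|\beta,\beta_p)=\Pr(q=x\mid\sigma=\mathbf 1).
 \label{eq:step1}
\end{align}

(ii) Choose a site $k$, and reverse the signs of $S_k$, $\sigma_k$, and the bonds at $k$. This involution preserves $q$. It also preserves the weight (\ref{eq:two}): $P_0$ is even in each bond, every product $\tau_{ij}S_iS_j$ and $\tau_{ij}\sigma_i\sigma_j$ is unchanged, and the terms of each partition function are merely permuted. Hence $\Pr(q=x\mid\sigma)$ does not depend on $\sigma_k$. Since $k$ is arbitrary, $q$ is independent of $\sigma$.

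The condition in Eq.~(\ref{eq:step1}) can therefore be dropped, which proves Eq.~(\ref{eq:main}). \hfill$\square$

\subsubsection{Scope of the proof}

The independence in step (ii) holds with the bonds random, and is not asserted for a fixed sample $\tau$. Gaussian bonds need no separate treatment, because we condition only on the discrete variable $\sigma$ and changes of sign preserve Lebesgue measure.

Some spins may be fixed to $+1$ as a boundary condition, provided that this is done in all Boltzmann distributions and partition functions, including the one in Eq.~(\ref{eq:P}). The proof is the same, with $k$ running over the free sites.

The only property of $P_0$ that we used is its invariance under reversal of all bonds at one site. The bonds need not be independent. For example, the choice $P_0(\tau)\propto Z_\tau(\gamma)$ with $\tau_{ij}=\pm1$, made in both Eqs.~(\ref{eq:P}) and (\ref{eq:two}), gives the version of Eq.~(\ref{eq:main}) with an extra parameter $\gamma$ found in Ref.~\cite{NOO2025}.

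\subsubsection{Replica symmetry breaking and temperature chaos}

We recall how the physical conclusions follow \cite{Nishimori2024,Nishimori2026}. Exchanging the two replicas in Eq.~(\ref{eq:main}) gives
\begin{align}
 P_1(x|\beta,\beta_p)=P_1(x|\beta_p,\beta),
\end{align}
which is the relation used in Ref.~\cite{Nishimori2024} to constrain the phase diagram.

Since Eq.~(\ref{eq:main}) holds for every $N$, its two sides have the same weak limits along any sequence of lattices. Suppose that the overlap distribution of the Edwards-Anderson model at $\beta$ has a limit whose support contains an interval, as in replica symmetry breaking of the Parisi type \cite{Parisi1980}. Then the same is true of the magnetization distribution at the point $\beta_p=\beta$ of the NL.

For points off the NL, let $M(\beta,\beta_p)$ be the common second moment of the two sides of Eq.~(\ref{eq:main}),
\begin{align}
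 M(\beta,\beta_p)=\frac{1}{N^2}\sum_{i,j}
 \big[\langle S_iS_j\rangle_\beta\langle S_iS_j\rangle_{\beta_p}\big]_0\le1 .
\end{align}
Call $\beta$ paramagnetic if $M(\beta,\beta)\to0$ as $N\to\infty$. The Cauchy-Schwarz inequality gives
\begin{align}
 M(\beta,\beta_p)^2\le M(\beta,\beta)\,M(\beta_p,\beta_p),
\end{align}
so the magnetization vanishes in the limit if either $\beta$ or $\beta_p$ is paramagnetic. Temperature chaos means that $P_2$ concentrates at $x=0$ for all the remaining pairs with $\beta\ne\beta_p$. Under this assumption, Eq.~(\ref{eq:main}) leaves no ferromagnetic order off the NL.

\subsection{Gauge-invariant quantities}

Step (ii) used nothing about $q$ except its invariance. Replace $S$ by a collection $\mathbf S=(S^{(1)},\dots,S^{(n)})$ of replicas, and replace $G_\beta(S|\tau)$ by $\prod_aG_{\beta_a}(S^{(a)}|\tau)$ in the weights (\ref{eq:one}) and (\ref{eq:two}). Let $F(\tau,\mathbf S,\sigma)$ be a measurable function that is gauge invariant. This means that, for each free site $k$, it is unchanged when the bonds at $k$, $\sigma_k$, and all $S^{(a)}_k$ are reversed together. Steps (i) and (ii), with an event $F\in B$ in place of $q=x$, give the equality in distribution
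\begin{align}
 F(\tau,\mathbf S,\mathbf 1)\ \overset{\rm d}{=}\ F(\tau,\mathbf S,\sigma),
 \label{eq:general}
\end{align}
where the left side is taken under the weight (\ref{eq:one}) and the right side under the weight (\ref{eq:two}).

If $F$ does not involve $\sigma$, Eq.~(\ref{eq:general}) says that its distribution is the same whether the bonds follow $P$ or $P_0$. This covers the energy, the free energy, and the overlap of $S^{(1)}$ and $S^{(2)}$. In particular, $P_2$ may equally well be defined with correlated bonds, at any value of their parameter, as in the first line of Eq.~(12) of Ref.~\cite{Nishimori2024}. Equation~(\ref{eq:main}) holds with either definition.

\subsection{Identity and inequality for correlations}

The relations among correlation functions in Ref.~\cite{Nishimori2024} are also instances of Eq.~(\ref{eq:general}). For a set of sites $D$, put $c_\beta=\langle\prod_{i\in D}S_i\rangle_\beta$. Let $f$ be an odd function such that $f(c_\beta)$ is defined almost surely and is integrable under $P$. The reversal at a free site $k$ multiplies both $c_\beta$ and $\prod_{i\in D}\sigma_i$ by $-1$ if $k\in D$, and leaves them unchanged otherwise. We may thus apply Eq.~(\ref{eq:general}) first to $F=f(c_\beta)\prod_{i\in D}\sigma_i$ and then to $F=f(c_\beta)c_{\beta_p}$, with the result
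\begin{align}
 [f(c_\beta)]_{\beta_p}=[f(c_\beta)\,c_{\beta_p}]_0
 =[f(c_\beta)\,c_{\beta_p}]_{\beta_p}.
 \label{eq:odd}
\end{align}
For odd powers $f$, this is Eq.~(24) of Ref.~\cite{Nishimori2024}. For $f=\operatorname{sgn}$, with $\operatorname{sgn}0=0$, the first equality used at $\beta$ and at $\beta_p$ gives
\begin{align}
 [\operatorname{sgn}c_\beta]_{\beta_p}\le\big[|c_{\beta_p}|\big]_0
 =[\operatorname{sgn}c_{\beta_p}]_{\beta_p},
\end{align}
which is Eq.~(25) there.

\section{Summary and discussion}
\label{sec:summary}

We have derived Nishimori's identity for finite systems in zero field from two observations. The magnetization of the correlated model is the overlap of the symmetric Edwards-Anderson model given that one replica is all up, and that overlap is independent of the replica in question.

The earlier proofs are not long, and ours rests on the same symmetry. Some use of symmetry is unavoidable, since the identity fails for biased $P_0$, as shown in the Appendix. What we have removed is the calculation. Reference~\cite{Nishimori2024} rewrites a weight and sums it over all gauges three times: for the normalization, for gauge-invariant averages, and for the identity itself. The route of Refs.~\cite{OAH2026,Nishimori2026} constructs new bonds, computes their distribution, and transforms the spins. Here the only variables are those in the statement of the identity, and the only transformation acts at one site and leaves the weight as it is. The role of the sum over gauges is taken by the fact that conditioning on an independent variable changes nothing. The construction of Ref.~\cite{OAH2026} remains the right one for simulations, since the event $\sigma=\mathbf 1$ is exponentially rare.

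The conditional description also shows where the anomalous magnetization comes from. The direction called ``up'' in the correlated model is an equilibrium configuration of a spin glass at $\beta_p$, as emphasized in Ref.~\cite{Nishimori2026}, and the magnetization inherits all fluctuations of the overlap with it. Whether the finite-dimensional Edwards-Anderson model has replica symmetry breaking or temperature chaos is a separate question, which the identity does not decide.

\appendix*
\section{Two spins with a biased bond}

Take two spins joined by one bond $\tau=\pm1$, and replace the symmetric distribution by $P_0(\tau)\propto e^{b\tau}$ in Eqs.~(\ref{eq:P}) and (\ref{eq:two}). The partition function does not depend on $\tau$, so $P(\tau)\propto e^{(b+\beta_p)\tau}$. Also, $\langle S_1S_2\rangle_\beta=\tau\tanh\beta$. The event $m=0$ is $S_1S_2=-1$, and the event $q=0$ is $S_1S_2\sigma_1\sigma_2=-1$. Therefore
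\begin{align}
 P_1(0|\beta,\beta_p)&=\tfrac12\big(1-\tanh\beta\,\tanh(\beta_p+b)\big),\\
 P_2(0|\beta,\beta_p)&=\tfrac12\big(1-\tanh\beta\,\tanh\beta_p\big).
\end{align}
For $\beta\ne0$, these agree if and only if $b=0$. Step (i) of Sec.~\ref{subsub:proof} is valid for every $P_0$, and it is step (ii) that needs the symmetry.

\end{document}
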